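# How Much Symmetry Does Gradient Decoupling Need? Sharp Bounds for Abelian Group Reasoning from Sum-Free Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Wang (2025) propose that symbolic structure emerges in training because an $O(d)$ symmetry decouples the gradient flow of monomial potentials. We study how far this symmetry can be reduced. For addition in an Abelian group of order $n$, we characterize all finite symmetry groups that force exact decoupling. For modular addition, a group of order $ne^{O(\sqrt{\log n})}$ suffices, and no subgroup of $O(d)$ of order $O(n)$ does. Among symmetries that act through the semi-ring of measures, the least order is $n^{1+o(1)}\tau^{0.0889\ldots}$, where $\tau$ counts the solutions of $2x=0$ in the task group. In this class, bitwise XOR therefore needs polynomially more symmetry than modular addition, and the exponent of the gap grows without bound with the number of operands. The constructions give finite networks with standard Gaussian neurons whose potentials stay exactly decoupled and converge exponentially to the Boolean solution.

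## 1 Introduction

A two-layer network trained on Abelian group addition has a loss that depends only on averages of monomials in its Fourier weights (Tian, 2024). These *monomial potentials* behave like Boolean variables: the task is solved when a few of them equal one and the rest vanish. Wang and Wang (2025, Theorem 4.2) explain the discovery of this assignment by symmetry. They assume an $O(d)$-equivariant velocity field and conclude that each potential descends along its own partial derivative of the loss.

This assumption is too strong for training to take place. Potentials of odd degree produce an even velocity field, while equivariance under $-\mathrm{Id}$ makes the field odd, so it vanishes. Other decoupling results concern infinite width (Tian, 2024) or hold approximately for small weights or outputs (Kunin et al., 2025; He et al., 2026a,b). This leaves two questions: *which* symmetries decouple the actual dynamics, and *how small* can they be? Size matters because an invariant network contains the whole orbit of each of its neurons.

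We show that the answers are governed by extremal additive combinatorics.

- **Characterization.** A finite group decouples the flow exactly when it permutes the target monomials and averages the others to zero (Theorem 3.1).
- **A sharp law.** For diagonal symmetries, we determine the least order up to a factor $n^{o(1)}$, for every finite Abelian task group (Theorem 4.1). With two operands it is $n^{1+o(1)}$ for modular addition and $n^{1.0889\ldots+o(1)}$ for XOR. The task's own translation symmetry has order $n^2$.
- **A universal barrier.** No group of order $O(n)$ suffices, even if it is non-Abelian and mixes the layers (Theorem 4.3).

The lower bounds concern decoupling that is forced by symmetry. They do not exclude narrow networks whose neurons have already specialized to single frequencies.

## 2 A Framework for Decoupling by Symmetry

### 2.1 Abelian Group Reasoning

**Task Definition.** Let $A$ be an Abelian group of order $n\ge2$, and put $\tau=|\{x\in A:2x=0\}|$. The task is to compute $x_1+\dots+x_k$. We fix an even $k\ge2$, so that the potentials have odd degree, as Wang and Wang assume. Constants may depend on $k$. The letters $\chi,\psi$ range over the $n-1$ nontrivial characters of $A$, of which $\tau-1$ are real.

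**Neural Architecture.** A neuron $z$ consists of real mean-zero functions on $A$, one for each *slot* $p=0,\dots,k$:
$$w_0=\sum_\chi z_{0\chi}\bar\chi,\qquad w_p=\sum_\chi z_{p\chi}\chi\quad(p\ge1),\qquad z_{p\bar\chi}=\overline{z_{p\chi}}.$$
With $|z|^2=\sum|z_{p\chi}|^2$, the neurons form a Euclidean space of dimension $d=(k+1)(n-1)$. A probability measure $\mu$ on this space gives the answer $x_0$ the score
$$f_\mu(x_0,\dots,x_k)=\frac1{k!}\int w_0(x_0)\Big(\sum_{p=1}^k w_p(x_p)\Big)^k d\mu .$$

**Loss Function.** Let $f^*=n\mathbf 1[x_0=x_1+\dots+x_k]-1$ and $H[\mu]=\frac12\|f_\mu-f^*\|^2$, using the uniform probability measure on $A^{k+1}$. For $k=2$, this is the loss of Wang and Wang up to a constant factor.

**Monomial Potentials.** Let $\mathcal R$ consist of the monomials with one variable from slot $0$ and $k$ variables, possibly repeated, from the other slots. Write $\rho_r=\int r\,d\mu$. Expanding the power gives $f_\mu=\sum_{r\in\mathcal R}\rho_r\phi_r$, where each $\phi_r$ is a positive multiple of a character of $A^{k+1}$.

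The *target* monomials are $r_\chi=\prod_{p=0}^kz_{p\chi}$, with potentials $\rho_\chi$. All other members of $\mathcal R$ are *spurious*. The functions $\phi_{r_\chi}$ are orthonormal and sum to $f^*$. They are orthogonal to every spurious $\phi_r$, since such an $r$ either omits a slot or uses each slot once with unequal characters. The Boolean solution sets the target potentials to one and the spurious potentials to zero.

### 2.2 Decoupling Groups

The gradient of the loss in the coordinate $\rho_r$ is $\varepsilon_r=\langle f_\mu-f^*,\phi_r\rangle$. The Wasserstein gradient flow has
$$v_\mu=-\nabla\sum_{r\in\mathcal R}\overline{\varepsilon_r}\,r,\qquad \dot\rho_r=\int v_\mu\cdot\nabla r\,d\mu .$$
On an empirical measure, this is ordinary gradient flow with the mean-field time scaling.

**Definition 2.1 (Decoupling Group).** A finite group $\Gamma\le O(d)$ is *decoupling* if every finitely supported $\Gamma$-invariant probability measure $\mu$ satisfies:

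- **(D1)** $v_\mu$ is $\Gamma$-equivariant;
- **(D2)** for every $r\in\mathcal R$, we have $\dot\rho_r=-C_r\varepsilon_r$ for some $C_r\ge0$.

Let $N(A)$ be the least order of a decoupling group.

Conditions (D1) and (D2) are the hypothesis and conclusion of Wang and Wang's theorem, with $\Gamma$ replacing $O(d)$. We allow $C_r=0$ to accommodate stationary measures such as $\delta_0$. All proofs are in Appendix A.

## 3 Algebraic Structure of Decoupling Groups

### 3.1 Characterization and Exact Dynamics

**Theorem 3.1 (Characterization).** A finite group $\Gamma\le O(d)$ is decoupling if and only if

- **(a)** it permutes the target monomials, and
- **(b)** $\mathbb E_{g\in\Gamma}[r\circ g]=0$ for every spurious $r$.

In that case, $\Gamma$ permutes the variables $z_{p\chi}$ up to scalars of modulus one. The flow from any finitely supported invariant $\mu_0$ exists for all $t\ge0$, keeps all spurious potentials at zero, and satisfies
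$$\dot\rho_\chi=C_\chi(t)(1-\rho_\chi),\qquad C_\chi(t)\ge c_\chi:=\int\prod_{p\ne p_*}\big(|z_{p\chi}|^2-|z_{p_*\chi}|^2\big)\,d\mu_0, \tag{1}$$
where $p_*=p_*(z,\chi)$ minimizes $|z_{p\chi}|$.

The right symmetry thus enforces the zeros of the Boolean solution from the start. Training then solves a separate problem for each conjugate pair of frequencies.

### 3.2 Semi-Ring Symmetries and Sum-Free Sets

Call $\Gamma$ *diagonal* if $z_{p\chi}\circ g=\alpha_{p\chi}(g)z_{p\chi}$ for characters $\alpha_{p\chi}$ of $\Gamma$, which we call *labels*. These are the symmetries available in Wang and Wang's semi-ring of measures, where they act by $\mu\mapsto\delta_g*\mu$. Let $N_{\rm diag}(A)$ be the least order of a diagonal decoupling group.

Write the labels additively. By Theorem 3.1, a diagonal group is decoupling exactly when the targets are precisely the members of $\mathcal R$ whose labels sum to zero. In particular,
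$$\alpha_{0\chi_0}+\dots+\alpha_{k\chi_k}=0\quad\Longleftrightarrow\quad\chi_0=\dots=\chi_k. \tag{2}$$
A family of tuples in an Abelian group with property (2) is called a *$(k+1)$-colored sum-free set*. Its size is the number of tuples.

Translations of the $k$ inputs give a diagonal decoupling group of order $n^k$. For $k=2$, the memorization solution of Tian (2024) is one of its orbits. Sum-free sets can be packed much more densely than this, as Coppersmith and Winograd (1990) exploited to isolate diagonal terms of tensors.

## 4 The Minimal Symmetry for Decoupling

### 4.1 A Sharp Law for All Abelian Tasks

Let $\eta$ be the binary entropy of $1/(k+1)$, and set
$$\eta=\log_2(k+1)-\frac{k}{k+1}\log_2k,\qquad \kappa=\frac1\eta-1.$$

**Theorem 4.1 (Minimal Diagonal Symmetry).** For every finite Abelian $A$,
$$\frac{n-1}{k+1}\Big(\frac{\tau}{k+2}\Big)^{\kappa}\le N_{\rm diag}(A)\le n\,\tau^{\kappa}e^{O(\sqrt{\log n})}.$$

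The resulting exponents of $n$ are as follows.

| Operands | Translation symmetry | Optimum for $\mathbb Z_n$ | Optimum for XOR ($\tau=n$) |
|---|---|---|---|
| $2$ | $2$ | $1$ | $1.0889\ldots$ |
| $4$ | $4$ | $1$ | $1.3851\ldots$ |
| large $k$ | $k$ | $1$ | $(1+o(1))\,k/\log_2k$ |

The separation comes from the weights being real. A non-real frequency can be rotated by any phase, so the construction of Behrend (1946) applies. A real frequency admits only sign changes. These force the symmetry group to have large 2-rank, and the cap set method then limits the density of all the labels.

For quadratic networks, the XOR exponent persists when the layers may be mixed.

**Proposition 4.2.** Let $k=2$ and $\tau=n$. Every decoupling group that fixes each target monomial has order at least $n^{1/\eta-o(1)}$.

This hypothesis is necessary if one group is to satisfy (D1) for every choice of target values of the potentials, as one sees by taking $\mu=\delta_0$.

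### 4.2 No Symmetry of Linear Order

A general decoupling group may permute frequencies and have irreducible representations of dimension greater than one. It then has no labels satisfying (2). Even so, it cannot have linear order.

**Theorem 4.3 (Universal Lower Bound).** For fixed $k$, we have $N(A)/n\to\infty$ as $n\to\infty$, uniformly in $A$. In particular,
$$\omega(n)\le N(\mathbb Z_n)\le ne^{O(\sqrt{\log n})}.$$

For diagonal groups, the lower bound follows from the arithmetic removal lemma of Green (2005). Its non-Abelian extension by Král', Serra and Vena (2009) concerns subsets of a group, whereas we need a statement about representations. We prove one through stationary processes. A decoupling group of linear order has many conjugacy classes, and an argument in the spirit of Neumann (1989) makes any limit of such groups amenable. On an amenable group, cancelling all the spurious correlations also cancels the target correlation.

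For odd $n$, the proof of Theorem 4.1 places $N_{\rm diag}(A)$ within a factor $6^k$ of the least order of an Abelian group containing a colored sum-free set of size $n-1$. Determining the remaining subpolynomial factor for diagonal groups is therefore equivalent to that combinatorial problem.

## 5 Embedding the Symmetry into Finite Networks

The symmetry needs to be imposed only at initialization. Take a smallest diagonal decoupling group $\Gamma$, draw $J$ independent standard Gaussian neurons, and use their orbits as the network. Each of the $J|\Gamma|$ neurons is standard Gaussian, although they are dependent.

**Corollary 5.1.** Under unconstrained gradient flow, this network is exactly decoupled at all times. For any $J\ge1$, its potentials converge almost surely to the Boolean solution. There are constants $C,c>0$ such that, if $J\ge C\log(n/\delta)$, then with probability at least $1-\delta$,
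$$H[\mu_t]\le e^{-ct}H[\mu_0]\qquad\text{for all }t\ge0.$$

For modular addition and fixed $\delta$, the width is $n^{1+o(1)}$. In comparison, $q$ independent Gaussian neurons give $\mathbb E|\rho_r|^2=1/q$ for each of the $\Theta(n^{k+1})$ monomials that use every slot once. Their expected total is small relative to $\|f^*\|^2=n-1$ only when $q\gg n^k$.

Almost every neuron has trivial stabilizer in a given finite subgroup of $O(d)$. The lower bounds of Section 4 therefore also bound the width of any invariant network containing such a neuron.

## 6 Conclusion and More Discussions

Symmetry can produce the exact decoupling that Wang and Wang envisage, already at finite width. The most economical symmetries are much smaller than the translation group of the data, and their size is controlled by sum-free sets. For modular addition, the order can be reduced to $n^{1+o(1)}$ but not to $O(n)$. Appendix B lists what remains open.

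## Appendix A: Proofs

### A.1 Conventions and Cited Results

We extend elements of $O(d)$ to unitary maps of $\mathbb C^d$, on which the $z_{p\chi}$ are independent orthonormal coordinates. Polynomial identities extend as well. We use the Fischer inner product on homogeneous polynomials, which is unitarily invariant and makes distinct monomials orthogonal. Averaging over $\Gamma$ is an orthogonal projection for this product. Hence condition (b) is equivalent to:

- **(b′)** no invariant form of degree $k+1$ contains a spurious monomial.

We use three results from additive combinatorics.

1. $\mathbb F_2^\ell$ contains a $(k+1)$-colored sum-free set of size at least $2^{\eta\ell-O(\sqrt\ell)}$ (Lovász and Sauermann, 2019, Theorem 1.3; Fu and Kleinberg, 2014, for $k=2$).
2. For primes $P\ge k+1$, $\mathbb Z_P$ contains one of size at least $Pe^{-O(\sqrt{\log P})}$ (Lovász and Sauermann, 2019, Lemma 3.4, following Behrend and Alon, 2002).
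3. Over any field, a diagonal tensor with $L$ nonzero entries has slice rank $L$ (Tao, 2016). Slice rank is the least number of summands, each a function of one argument times a function of the others.

### A.2 Proofs for the Characterization and Dynamics

**Proof of Theorem 3.1.** Put $T=\sum_\chi r_\chi$ and $B_{p\chi}=r_{\bar\chi}/z_{p\bar\chi}$. In our coordinates $(\nabla F)_{p\chi}=\partial F/\partial z_{p\bar\chi}$, so
$$\mathcal D:=\nabla T\cdot\nabla=\sum_{p,\chi}B_{p\chi}\frac{\partial}{\partial z_{p\chi}}.$$

*Necessity of (a).* At $\mu=\delta_0$ the velocity is $\nabla T$. By (D1) and Euler's identity, $T\circ g=T$ for all $g\in\Gamma$. The Hessian determinant of $T$ is a nonzero multiple of $\prod_{p,\chi}z_{p\chi}^{k-1}$, and $g$ preserves it. By unique factorization, $g$ permutes the variables up to scalars. These have modulus one because $g$ is unitary. The polynomials $r_\chi\circ g$ are thus multiples of distinct monomials and sum to $T$, which gives (a).

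*Necessity of (b).* Fix a neuron $z$, and let $\mu$ be the law of $\pm gz$ with uniform sign and uniform $g$. All potentials vanish because their degree is odd. Hence $v_\mu=\nabla T$, and $\varepsilon_r=0$ for spurious $r$. Put $\tilde r=\mathbb E_g[r\circ g]$. Since $\mathcal Dr$ is even and $T$ is invariant, (D2) gives
$$0=\mathbb E_g(\mathcal Dr)(gz)=(\mathcal D\tilde r)(z).$$
As $z$ was arbitrary, $\mathcal D\tilde r=0$.

Choose a variable $y=z_{p\chi}$ of $r$ such that $r/y$ has no variable in slot $p$ and is none of the monomials $B_{p'\psi}$. The slot-$0$ variable works unless $r=z_{0\psi'}\prod_{p\ge1}z_{p\psi}$. In that case $\psi'\ne\psi$, and $y=z_{1\psi}$ works.

The monomial $r'=B_{p\chi}\,r/y$ omits slot $p$, so only monomials $B_{p\psi}$ with this same $p$ can divide it. If $\psi\ne\chi$, then $B_{p\psi}$ is coprime to $B_{p\chi}$ and would have to equal $r/y$, which is excluded. The coefficient of $r'$ in $\mathcal D\tilde r$ therefore equals the coefficient of $r$ in $\tilde r$. This coefficient is zero, so $\|\tilde r\|^2=\langle\tilde r,r\rangle=0$.

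*Sufficiency.* Assume (a) and (b), and let $\mu$ be invariant. Its spurious potentials vanish. Thus $\varepsilon_r=0$ for spurious $r$, and $\varepsilon_{r_\chi}=\rho_\chi-1$. We obtain $v_\mu=\nabla V$ with $V=\sum_\chi\overline{(1-\rho_\chi)}\,r_\chi$. Target potentials are constant on orbits, so $V$ is invariant, which proves (D1).

For spurious $r$, invariance gives $\dot\rho_r=\int\nabla V\cdot\nabla\tilde r\,d\mu=0$. The neurons move by
$$\dot z_{p\chi}=(1-\rho_\chi)B_{p\chi}. \tag{3}$$
Hence $\dot\rho_\chi=C_\chi(1-\rho_\chi)$ with $C_\chi=\int\sum_p|B_{p\chi}|^2d\mu$, which proves (D2).

*Dynamics.* Index the particles by the support of $\mu_0$. The equivariant configurations form a linear subspace, and (D1) makes the particle vector field tangent to it. So $\mu_t$ remains invariant. The energy bound $\int_0^t\int|v_{\mu_s}|^2d\mu_s\,ds\le H[\mu_0]$ prevents any particle from escaping in finite time.

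By (3), $\frac d{dt}|z_{p\chi}|^2=2\operatorname{Re}\big((1-\rho_\chi)\overline{r_\chi}\big)$ does not depend on $p$. The differences in (1) are therefore conserved along each particle. Their product is at most $|B_{p_*\chi}|^2$, so $C_\chi(t)\ge c_\chi$. ∎

**Proof of Corollary 5.1.** By Theorem 3.1,
$$H[\mu_t]=\tfrac12\sum_\chi|1-\rho_\chi|^2\le e^{-2t\min_\chi c_\chi}H[\mu_0].$$
Diagonal symmetries preserve $|z_{p\chi}|$, so $c_\chi$ is an average of $J$ independent, almost surely positive variables. Their law depends only on $k$ and on whether $\chi$ is real. Each is at least $1$ with probability at least some $\theta_k>0$. Hoeffding's inequality gives $\Pr[c_\chi<\theta_k/2]\le e^{-J\theta_k^2/2}$, and a union bound finishes the proof. ∎

### A.3 Proofs for the Sharp Law

**Proof of Theorem 4.1.** *Lower bound.* Let $G=\widehat\Gamma$, and let its 2-torsion subgroup $G[2]$ have order $2^\ell$. Since $\alpha_{p\bar\chi}=-\alpha_{p\chi}$, the labels of real characters lie in $G[2]$. Applying (2) and Lemma A.1 to $G[2]$ and to $G$ gives
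$$\tau-1\le(k+1)2^{\eta\ell},\qquad n-1\le(k+1)|\Gamma|\,2^{-(1-\eta)\ell}.$$
The first inequality yields $2^{\eta\ell}\ge\tau/(k+2)$. Substituting into the second proves the bound.

*Upper bound.* By the cited constructions and Bertrand's postulate, there are colored sum-free sets $(y_{pi})_{i\le\tau}$ in $\mathbb F_2^\ell$ and $(y'_{pj})_{j\le n/\tau}$ in $\mathbb Z_P$ with
$$2^\ell\le\tau^{1/\eta}e^{O(\sqrt{\log n})},\qquad P\le(n/\tau)e^{O(\sqrt{\log n})}.$$
Let $u_1,\dots,u_k$ be the standard basis of $\mathbb Z_2^k$, and put $u_0=-\sum_{p\ge1}u_p$. Define $u'_0,\dots,u'_k\in\mathbb Z_3^k$ in the same way. We assign labels in $G=\mathbb F_2^\ell\times\mathbb Z_P\times\mathbb Z_2^k\times\mathbb Z_3^k$.

- Give each real $\chi$ its own index $i$, and set $\alpha_{p\chi}=(y_{pi},0,u_p,0)$.
- Choose a representative $\chi$ of each non-real conjugate pair, and give it its own pair $(i,j)$. Set $\alpha_{p\chi}=(y_{pi},y'_{pj},u_p,u'_p)$ and $\alpha_{p\bar\chi}=-\alpha_{p\chi}$.

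These labels respect conjugation, so they define a real orthogonal diagonal action of $\widehat G$. The labels of each target sum to zero.

Conversely, suppose that the labels of $r\in\mathcal R$ sum to zero. The third component forces each of the $k$ input slots to occur an odd number of times, hence exactly once. The fourth forces the characters in $r$ to be all real, all representatives, or all conjugates of representatives. The first two then force them to be equal. So $r$ is a target, and the image of $\widehat G$ is decoupling. Its order is at most $6^k2^\ell P$. ∎

For odd $n$ there are no real $\chi$. Any Abelian group with a colored sum-free set of size $n-1$ can then replace the first two components, which gives the factor $6^k$ stated in Section 4.2.

The next lemma adapts the bound of Blasiak et al. (2017) to unequal moduli. The method is due to Croot, Lev and Pach (2017) and Ellenberg and Gijswijt (2017).

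**Lemma A.1.** If $G$ is finite Abelian and $|G[2]|=2^\ell$, every $(k+1)$-colored sum-free set in $G$ has size at most $(k+1)|G|2^{-(1-\eta)\ell}$.

**Proof.** Write $G=G'\times\prod_{l\le\ell}\mathbb Z_{Q_l}$, with $|G'|$ odd and each $Q_l\ge2$ a power of two. For such a power $Q$ and integers $0\le x_p<Q$, Lucas's theorem and Vandermonde's identity give, modulo $2$,
$$\mathbf 1\Big[Q\ \Big|\ \sum_px_p\Big]=\binom{Q-1+\sum_px_p}{Q-1}=\sum_{j_0+\dots+j_k=Q-1}\binom{x_0+Q-1}{j_0}\prod_{p\ge1}\binom{x_p}{j_p}.$$
Multiply these expansions over $l$, and multiply by the zero-sum indicator on $G'$. In each resulting term, some slot $p$ has $\sum_lj_{pl}/(Q_l-1)\le\ell/(k+1)$. Group the terms by such a $p$ and by $(j_{pl})_l$, and split each group by the $G'$-component of argument $p$. This bounds the slice rank over $\mathbb F_2$ of the zero-sum indicator on $G$ by
$$(k+1)|G|\Pr\Big[\sum_lY_l\le\frac{\ell}{k+1}\Big],$$
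where the $Y_l$ are independent and uniform on $\{0,\frac1{Q_l-1},\dots,1\}$.

Convexity gives $\mathbb E\,k^{-Y_l}\le(1+1/k)/2$. By Markov's inequality, the probability is at most $\big(k^{1/(k+1)}\frac{k+1}{2k}\big)^\ell=2^{-(1-\eta)\ell}$. A colored sum-free set restricts the indicator to a diagonal tensor, whose slice rank is the size of the set. ∎

**Proof of Proposition 4.2.** The group acts on the three variables of each $r_\chi$ by signed permutations whose signs multiply to one. Let $\sigma_\chi:\Gamma\to S_3$ be the underlying permutation action. By (b), each spurious monomial is sent to its negative by some element of $\Gamma$.

*Case 1: at least half of the $\sigma_\chi$ have image of order two.* Then $\Omega(n)$ of them fix the same slot $p$, on which $\Gamma$ acts by sign characters $\beta_\chi$. These are distinct, by (b) applied to $r_\chi z_{p\psi}/z_{p\chi}$. Thus $|\Gamma/\Gamma^2|=\Omega(n)$, where $\Gamma^2$ is generated by the squares.

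On the other two variables of $r_\chi$, the element $g^2$ acts as $-1$ if $\sigma_\chi(g)\ne1$ and $\beta_\chi(g)=-1$, and as $1$ otherwise. This defines a character of $\Gamma^2$. For $\beta_\chi\ne1$, the elements $g$ giving $-1$ form a nonempty affine subspace of $\Gamma/\Gamma^2$ of codimension at most two. At most two sign characters equal $-1$ throughout it. So $\Gamma^2$ has $\Omega(n)$ distinct characters, and $|\Gamma|=\Omega(n^2)$.

*Case 2: at least half of the $\sigma_\chi$ are trivial or transitive.* If $\sigma_\chi$ is transitive, an element negating $z_{0\chi}z_{1\chi}^2$ acts diagonally and nontrivially on these three variables. The image of $\Gamma$ then contains all four diagonal sign changes of product one. They form a chief factor of $\Gamma$ with centralizer $\ker\sigma_\chi$. By Jordan–Hölder, there are at most $\log_2|\Gamma|$ such kernels.

Hence $\Omega(n/\log|\Gamma|)$ characters share one homomorphism $\sigma$. Let $\Gamma_0=\ker\sigma$, which acts diagonally on their variables. For three distinct such characters, an element negating $z_{0\chi_0}z_{1\chi_1}z_{2\chi_2}$ must lie in $\Gamma_0$.

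Applying (b) to $r_\chi z_{p\psi}/z_{p\chi}$ shows that the slot-$p$ signs are distinct characters of the stabilizer of $p$. This stabilizer contains $\Gamma_0$ with index at most two. We can therefore keep a quarter of the $\chi$ so that their labels on $\Gamma_0$ are distinct within each slot. They now satisfy (2) in $\operatorname{Hom}(\Gamma_0,\{\pm1\})$. Lemma A.1 gives $n/\log|\Gamma|=O(|\Gamma|^\eta)$, as required. ∎

### A.4 Proofs for the Universal Lower Bound

**Proof of Theorem 4.3.** Suppose that, for a fixed $D\ge1$, there are decoupling groups with $|\Gamma|\le Dm$ and $m=n-1$ arbitrarily large. We construct processes that contradict Lemma A.2 below.

*Step 1: small orbits and many conjugacy classes.* Define the left-invariant spaces
$$U_\chi=\{g\mapsto z_{0\chi}(g^{-1}\xi):\xi\in\mathbb C^d\}\subseteq\mathbb C^\Gamma .$$
The dimension of $U_\chi$ is the orbit size of the variable $z_{0\chi}$ up to scalars. It is at least the orbit size $s_\chi$ of $r_\chi$.

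These spaces are mutually orthogonal. Indeed, $E=\mathbb E_g(g^{-1}\xi)(g^{-1}\xi')^*$ commutes with $\Gamma$, so $z\mapsto dT_z(Ez)$ is invariant. For $\psi\ne\chi$, its coefficient on $z_{0\psi}\prod_{p\ge1}z_{p\chi}$ is
$$E_{0\chi,0\psi}=\mathbb E_g\,z_{0\chi}(g^{-1}\xi)\overline{z_{0\psi}(g^{-1}\xi')},$$
which vanishes by (b′).

Thus $\sum_\chi\dim U_\chi\le|\Gamma|$, and at least $m/2$ of the spaces have dimension at most $2D$. An irreducible representation of dimension at most $2D$ accounts for at most $4D^2$ dimensions of $\mathbb C^\Gamma$. So $\Gamma$ has at least $m/(8D^2)\ge|\Gamma|/(8D^3)$ conjugacy classes.

Among those characters, choose a set $I$ whose targets lie in distinct orbits, with
$$|I|\ge\frac m{4D}\ge\frac{|\Gamma|}M,\qquad M=4D^2.$$

*Step 2: three bounded processes.* For $i\in I$, let $\xi_i\in\mathbb C^d$ have coordinates $z_{pi}=1$ and all others zero. For uniform $(i,h)\in I\times\Gamma$, define
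$$a_{i,h}(g)=z_{0i}(g^{-1}h\xi_i),\quad b_{i,h}(g)=z_{1i}(g^{-1}h\xi_i),\quad c_{i,h}(g)=\prod_{p\ge2}z_{pi}(g^{-1}h\xi_i).$$
Their joint law is invariant under left translation. If $g^{-1}h$ fixes $r_i$, the three values have modulus one and product one. Otherwise all three vanish. Hence
$$\mathbb E[a(e)b(e)c(e)]=\mathbb E_i[1/s_i]\ge1/(2D). \tag{4}$$

For distinct $i,j\in I$, we have $z_{pi}(g\xi_j)=0$ for every $g$. Evaluating (b) at $h(\xi_i+\xi_j)$ therefore gives $\sum_ga_{i,h}b_{j,h}c_{j,h}=0$. Since $b_{j,h}c_{j,h}=\overline{a_{j,h}}$, the functions $(a_{i,h})_{i\in I}$ are orthogonal for each $h$. The same argument applies to $b$ and $c$. The covariance matrices, such as $K_a(x,y)=\mathbb E\,a(x)\overline{a(y)}$, thus satisfy
$$\|K_a\|,\ \|K_b\|,\ \|K_c\|\le|\Gamma|/|I|\le M. \tag{5}$$

Write $\gamma_a(g)=K_a(g,e)$, and likewise for $b,c$. With three independent uniform index pairs,
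$$\sum_g\gamma_a(g)\gamma_b(g)\gamma_c(g)=\frac1{|\Gamma|}\mathbb E\Big|\sum_ga_{i,h}(g)b_{j,h'}(g)c_{l,h''}(g)\Big|^2\le\frac{3M}{|I|}. \tag{6}$$
To see the inequality, evaluate (b) at $h\xi_i+h'\xi_j+h''\xi_l$. This shows that the inner sum vanishes for distinct $i,j,l$. The event $i=j$ has probability $1/|I|$, and on it (5) bounds the average over $(l,h'')$ by $M|\Gamma|$. The other two coincidences are symmetric.

*Step 3: an amenable limit.* Take a sequence $\Gamma_\nu$ of these groups with $m\to\infty$, and let $\Gamma^*$ be a nonprincipal ultraproduct. The number of conjugacy classes is the sum, over all elements, of the reciprocal class size. By Step 1, the elements with class size at most $16D^3$ form a set $S_\nu$ of density at least $1/(16D^3)$.

Among more than $16D^3$ left translates of $S_\nu$, two intersect. The elements of $\Gamma^*$ with finite conjugacy class therefore form a subgroup of finite index. That subgroup is amenable, because each of its finitely generated subgroups has a center of finite index. Hence $\Gamma^*$ is amenable.

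List $\Gamma_\nu$ as $g_{\nu1},g_{\nu2},\dots$ in nonincreasing order of $|\gamma_a|$. Let $\Delta\le\Gamma^*$ be the countable group generated by the distinct elements $g_j=(g_{\nu j})_\nu$. Ultralimits of the finite-dimensional laws define jointly stationary processes $a,b,c$ on $\Delta$, bounded by one, which satisfy (4) and have covariance norms at most $M$.

By (5), each of $\gamma_a,\gamma_b,\gamma_c$ has $\ell^2$ norm at most $M$. Thus $|\gamma_a(g_{\nu j})|\le M/\sqrt j$, and the terms of (6) with $j>J$ contribute at most $M^3/\sqrt J$ in absolute value. The limiting $\gamma_a$ also vanishes outside $\{g_j\}$. Since $|I|\to\infty$, we obtain $\sum_{g\in\Delta}\gamma_a\gamma_b\gamma_c=0$. Lemma A.2 now contradicts (4). ∎

**Lemma A.2 (Removal for Stationary Processes).** Let $a,b,c$ be jointly left-stationary complex processes on a countable amenable group $\Delta$, each bounded by one. Suppose their covariance matrices are bounded operators on $\ell^2(\Delta)$. If $\sum_g\gamma_a(g)\gamma_b(g)\gamma_c(g)=0$, then $\mathbb E[a(e)b(e)c(e)]=0$.

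**Proof.** Put $\Lambda(u,v,w)=\sum_gu(g)v(g)w(g)$. Let $u_x,v_y,w_z$ be the columns of $K_a^{1/2},K_b^{1/2},K_c^{1/2}$. For $u\in\ell^2$,
$$\sum_{y,z}|\Lambda(u,v_y,w_z)|^2=\sum_{g,h}u(g)\overline{u(h)}K_b(g,h)K_c(g,h).$$
For finitely supported $u$, this follows by expansion. Both sides are continuous in $u$. The left is the squared Hilbert–Schmidt norm of $(K_b^{1/2})^{\top}\operatorname{diag}(u)K_c^{1/2}$, and on the right $\gamma_b\gamma_c\in\ell^1$.

Take $u=u_x$ and substitute $g=hs$. Translation invariance gives $\sum_hu_x(hs)\overline{u_x(h)}=\gamma_a(s)$, so the right side is zero. Hence $\Lambda(u,v_y,w)=0$ for all $y$ whenever $u$ and $w$ lie in the closures of the ranges of $K_a$ and $K_c$. For such $u,w$, the product $uw$ lies in $\ell^1$, and
$$\mathbb E|\Lambda(u,b,w)|^2=\sum_y|\Lambda(u,v_y,w)|^2=0.$$

Let $\Pi_a,\Pi_c$ be the projections onto those closures. For finite $F\subset\Delta$, put $a_F=a\mathbf 1_F$ and $c_F=c\mathbf 1_F$. Expanding in the finitely many deterministic vectors $\Pi_a\delta_x,\Pi_c\delta_z$ with $x,z\in F$ gives
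$$\Lambda(\Pi_aa_F,\,b,\,\Pi_cc_F)=0\quad\text{almost surely}.$$
Since the processes are bounded by one, Cauchy–Schwarz yields
$$|\Lambda(a_F,b,c_F)|\le\sqrt{|F|}\,\big(\|a_F-\Pi_aa_F\|+\|c_F-\Pi_cc_F\|\big). \tag{7}$$

Now let $F$ run through a right Følner sequence. By translation invariance,
$$\frac{\mathbb E\|a_F-\Pi_aa_F\|^2}{|F|}=\sum_s\frac{|F\cap Fs^{-1}|}{|F|}\,(\mathrm{Id}-\Pi_a)(e,s)\,K_a(s,e).$$
The last two factors are square-summable in $s$. By dominated convergence, the sum tends to $\big((\mathrm{Id}-\Pi_a)K_a\big)(e,e)=0$. The same holds for $c$. Taking expectations in (7) gives $|F|\,\big|\mathbb E[a(e)b(e)c(e)]\big|=o(|F|)$, which proves the lemma. ∎

## Appendix B: Future Directions

**Beyond Diagonal Symmetry.** We proved the factor $\tau^\kappa$ for diagonal groups and, for two-operand XOR, for all groups that fix each target. For unrestricted groups, our lower bound is superlinear with no explicit rate. We do not know whether permuting frequencies can lower the XOR exponent.

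**Beyond Symmetry.** Suppose $q$ neurons realize the Boolean solution with all Fourier weights bounded by a constant. For odd $n$, the orbit of the all-ones neuron achieves $q=n^{1+o(1)}$. Whether every such network needs $q=\omega(n)$ is open. A positive answer would give a form of Roth's theorem with no underlying group.
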